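\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Constant-Periodic Merging Networks: Improved Upper Bounds\\
and a Lower Bound for Standard Comparators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p$-periodic comparator network repeats the same $p$ stages. We study how
fast such a network, with $p$ fixed, can merge two sorted sequences of total
length $N$ given in its odd and even registers. Piotr\'ow obtained time
$\frac{2p}{p-2}\log N+O(1)$ and asked whether this is optimal. We show that it
is not, for any $p\ge3$. In the same model, with standard comparators only, we
merge in $\frac{2p-1}{p-2}\log N+o(\log N)$ rounds. The leading constant thus
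falls from $6$ to $5$ for period $3$, and from $4$ to $3.5$ for period $4$. If
non-standard comparators and an incomplete last pass are allowed, then
$\frac{p}{p-4}(\log N-2)+3$ rounds suffice for $p\ge5$ and $N=2^{2+\nu(p-4)}$,
$\nu\ge1$. As $p$ grows, this constant tends to the optimal value $1$, while
the earlier one tends to $2$. Standard comparators cannot achieve this: for
every constant period and all large $N$ they need more than $1.38\log N$ rounds.
\end{abstract}

\section{Introduction}

A comparator network keeps $N$ items in registers $1,\ldots,N$. The comparator
$[i:j]$ leaves the smaller of two items in register $i$ and the larger in
register $j$; it is \emph{standard} if $i<j$. A \emph{stage} is a set of
comparators on disjoint pairs of registers, and it takes one \emph{round}. A
\emph{$p$-periodic} network executes stages $S_1,\ldots,S_p$ cyclically, and one
such cycle is a \emph{pass}. An input is \emph{2-sorted} if the odd registers
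hold a non-decreasing sequence and so do the even ones. A network \emph{merges
in time $T$} if every 2-sorted input is sorted after $T$ rounds. Logarithms are
binary. The period is fixed, and constants in asymptotic notation may depend on it.

Without periodicity, Batcher's networks \cite{b} merge in about $\log N$ rounds,
and no network can use fewer than $\log N-1$ (see \cite{k}). Networks of period
$\log N$ were given by Dowd et al.\ \cite{dprs} and by Canfield and Williamson
\cite{cw}. Kuty{\l}owski, Lory\'s and Oesterdiekhoff \cite{klo} reached
logarithmic merging time with a constant period. Their leading constants are $12$
for period $3$, about $5.67$ for period $4$, and $2.25$ in the limit of large
periods. Period $2$ needs linear time. The best bound known to us is
Piotr\'ow's $\frac{2p}{p-2}\log N+O(1)$, proved for $p=3$ in \cite{p3} and for
$p\ge4$ in \cite{p}. The latter paper leaves its optimality open.

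We improve this bound for every $p\ge3$. Theorem~\ref{main} gives standard
networks with the leading constant $\frac{2p-1}{p-2}$. This gain is asymptotic,
because the lower-order term is large at practical sizes. Theorem~\ref{nonstd}
gives the constant $\frac{p}{p-4}$ for $p\ge5$, with no lower-order loss. It
keeps the input and output conventions, but uses non-standard comparators, stops
inside a pass, and applies to $N=2^{2+\nu(p-4)}$. Theorem~\ref{lower} is a lower
bound for standard networks. It shows that for $p\ge15$ they cannot match
Theorem~\ref{nonstd}. The table lists the coefficients of $\log N$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
period $p$ & 3 & 4 & 5 & 6 & 8 & 12 & $\to\infty$\\ \hline
Piotr\'ow \cite{p3,p}, standard & 6 & 4 & 3.33 & 3 & 2.67 & 2.4 & 2\\
Theorem \ref{main}, standard & 5 & 3.5 & 3 & 2.75 & 2.5 & 2.3 & 2\\
Theorem \ref{nonstd}, non-standard & -- & -- & 5 & 3 & 2 & 1.5 & 1\\
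Theorem \ref{lower}, lower bound, standard & 2.05 & 1.58 & 1.43 & 1.38 & 1.38 & 1.38 & 1.38\\ \hline
\end{tabular}
\end{center}

Our standard networks extend Piotr\'ow's. From \cite{p3,p} we take the pipeline
of columns, the reduction to numbers of ones, the interval bounds for balanced
inputs, and the comparison of a general input with two balanced ones. In his
analysis an unbalanced input costs an extra phase, in which differences of one
unit travel back along the whole pipeline. We add a sparse system of shortcuts
and prove that it shortens this phase to $o(\log N)$ rounds.

Section~\ref{sec2} defines these networks and Section~\ref{sec3} analyses them.
Section~\ref{sec4} treats non-standard comparators, and Section~\ref{sec5}
contains the lower bound.

\section{Periodic merging networks}\label{sec2}

Arrange $2nR$ registers row by row in a matrix with $R$ rows and $2n$ columns,
and write $j^*=2n+1-j$. For $1\le j\le n$, \emph{position} $j$ is the pair of
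columns $j$ and $j^*$. The \emph{bundle} $\langle u,v,h\rangle$ consists of the
comparators from row $i$ of column $u$ to row $i+h$ of column $v$, for
$1\le i\le R-h$. We use the following operations:
\begin{align*}
F_{j,h}&=\langle j,j^*,h\rangle &&(h\ge0),\\
G_{i,j}&=\langle i,j,0\rangle\cup\langle j^*,i^*,0\rangle &&(1\le i<j\le n),\\
E_0&=\langle 2n,1,1\rangle,\qquad E_j=G_{j,j+1}\ \ (1\le j<n),\qquad E_n=F_{n,0}.
\end{align*}
All their comparators are standard. We call $E_0,\ldots,E_n$ the \emph{links}.

Fix $p\ge3$ and a sufficiently large integer $Y$. Let $\ell=\lceil\log Y\rceil$
and let $g$ be the power of two in $[Y^{0.1},2Y^{0.1})$. Let $D$ be the least
integer with $D\ge Y/g$ and $D\equiv1\pmod g$. Put
\[
\Delta=\{D\}\cup\{D+2^a:0\le a<\ell\},\qquad Z=\lceil Y^{2/3}\rceil,\qquad
W=2\ell D+Z=O(Y^{0.9}\log Y).
\]
No $\delta\in\Delta$ is divisible by $g$, and $g>4\ell$. Hence we can greedily
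choose residues $\rho_\delta$ modulo $g$ so that the $2(\ell+1)$ residues
$\rho_\delta$ and $\rho_\delta+\delta$, $\delta\in\Delta$, are all distinct.

The positions are divided into consecutive \emph{blocks} $1,\ldots,Y$. Block $y$
is \emph{special} if $y$ is congruent to one of these residues. A special block
has two positions: a \emph{port}, followed by an \emph{ordinary} position. Every
other block has $p$ ordinary positions. This determines $n$. Let $k$ be $p-2$
times the number of ordinary positions. There are $O(W)$ special blocks, so
\begin{equation}\label{size}
n\le pY,\qquad k\ge p(p-2)Y-O(W).
\end{equation}
Set $a_0=1$. Set $a_j=a_{j-1}+1$ if $j$ is a port, and $a_j=a_{j-1}+p-1$
otherwise. If $j_y$ is the last position of block $y$, and $j_0=0$, then
induction on $y$ gives
\begin{equation}\label{phase}
a_{j_y}=1+p(j_y-y).
\end{equation}

\begin{definition}\label{net}
For $1\le R<2^k$, the network $M^p_{Y,R}$ has the following operations. An
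operation scheduled at $t$ belongs to the stage $S_i$ with $i\equiv t\pmod p$.
\begin{enumerate}[(i)]
\item The link $E_j$ is scheduled at $a_j$, for $0\le j\le n$.
\item Each ordinary position $j$ has $p-2$ \emph{folds} $F_{j,h}$, scheduled at
$a_{j-1}+1,\ldots,a_j-1$. In the order of these times, the $k$ folds of the
network have $h=2^{k-1}-1,\ 2^{k-2}-1,\ \ldots,\ 2^0-1$.
\item Let $\delta\in\Delta$, $y\equiv\rho_\delta\pmod g$ and
$1\le y<y+\delta\le Y$. Then $S_3$ contains the \emph{shortcut} $G_{i,j}$, where
$i$ and $j$ are the ports of blocks $y$ and $y+\delta$.
\end{enumerate}
\end{definition}

An ordinary position takes part in one operation of each stage. By
\eqref{phase}, the two links of a port lie in $S_1$ and $S_2$, and a port belongs
to at most one shortcut. So the stages are well defined.

\begin{theorem}\label{main}
For every fixed $p\ge3$ and all sufficiently large $N$ there is a $p$-periodic
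network of standard comparators on $N$ registers that merges two sorted
sequences, given in the odd and even registers, in time
\[
\frac{2p-1}{p-2}\,\log N+O\bigl((\log N)^{0.91}\bigr).
\]
\end{theorem}

Standard comparators do not alter a sorted sequence. The time can therefore be
rounded up to a whole number of passes, and early stopping remains possible.

\section{Proof of Theorem \ref{main}}\label{sec3}

By the zero-one principle \cite{k}, it suffices to consider 2-sorted inputs of
zeros and ones. We show that $M^p_{Y,R}$ sorts them in $(2p-1)n+O(W)$ rounds.
Subsection~\ref{ss1} describes the computation by tokens moving between the
positions. Subsection~\ref{ss2} treats the inputs whose number of ones is a
multiple of $n$. Subsection~\ref{ss3} treats all inputs, and it is there that
the shortcuts are needed.

\subsection{Reduction to Columns and Tokens}\label{ss1}

Let $c_u$ be the number of ones in column $u$. The columns of a 2-sorted input
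are sorted, and the following fact from \cite{p} shows that they stay sorted.

\begin{fact}\label{bundle}
Applied to sorted columns, $\langle u,v,h\rangle$ keeps them sorted and replaces
$(c_u,c_v)$ by $(\min(c_u,c_v+h),\ \max(c_u-h,c_v))$.
\end{fact}
\begin{proof}
The comparator that starts in row $i$ exchanges its items exactly when
$R-c_u<i\le R-c_v-h$. So the first $\max(0,c_u-c_v-h)$ ones of column $u$ are
exchanged with the same number of last zeros of column $v$.
\end{proof}

For $m\in\mathbb Z$, the \emph{meeting} $(j,m)$ is the occurrence of $E_j$ in
round $a_j+pm$. Rounds before round $1$ serve only for naming. Since
$0<a_j-a_{j-1}<p$, position $j$ takes part alternately in $E_{j-1}$ and $E_j$.
We call its content $(c_j,c_{j^*})$ a \emph{token} and label it as follows:
\begin{itemize}
\item between the meetings $(j-1,m)$ and $(j,m)$ it is \emph{runner} $m$;
\item between the meetings $(j,m)$ and $(j-1,m+1)$ it is \emph{returner} $j+m$.
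\end{itemize}
In the meeting $(j,m)$ with $1\le j<n$, runner $m$ moves from position $j$ to
$j+1$, and returner $j+m$ moves from $j+1$ to $j$. In $(0,m)$ returner $m$ turns
into runner $m$. In $(n,m)$ runner $m$ turns into returner $n+m$. A token is
\emph{finished} if its label is at least $n$. Pass $\tau\ge0$ consists of rounds
$p\tau+1,\ldots,p\tau+p$.

\begin{fact}\label{sched}
\begin{enumerate}[(i)]
\item After each round of pass $\tau$, block $y$ contains exactly one returner,
and its label is $\tau+y$. After the first round of the pass it is in position $j_y$.
\item Folds act only on runners, and shortcuts only on returners.
\item From the end of round $a_j+p(n-1)$ on, positions $1,\ldots,j$ hold only
finished tokens.
\end{enumerate}
\end{fact}
\begin{proof}
By \eqref{phase}, the meeting $(j_y,\tau+y-j_y)$ takes place in round $p\tau+1$.
It puts returner $\tau+y$ in position $j_y$. A returner spends one round in an
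ordinary position and $p-1$ rounds in a port, hence $p$ rounds in every block.
This proves (i). In a special block it reaches the port in the second round of
the pass, and (ii) now follows from Definition~\ref{net}. For (iii), all labels
that position $i$ receives from the meeting $(i,n-1)$ on are at least $n$.
\end{proof}

\subsection{Analysis of Balanced Inputs}\label{ss2}

Suppose that the input has $sn$ ones, where $s$ is an integer. Let $\alpha$ of
them be in odd registers and $\alpha'$ in even ones. Then
\[
c_{2i-1}=\lfloor(\alpha+i-1)/n\rfloor,\qquad
c_{(2i-1)^*}=\lfloor(\alpha'+n-i)/n\rfloor .
\]
The numerators add up to $sn+n-1$, so $c_j+c_{j^*}=s$ for every $j$. By
Fact~\ref{bundle}, all operations preserve these equalities. Define the
\emph{value} of the token in position $j$ as $d_j=c_j-c_{j^*}$. The operations
act on values as follows:
\[
\begin{array}{ll}
E_0:\ d_1\mapsto\max(d_1,-d_1-2),\qquad &
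F_{j,h}:\ d_j\mapsto\min(d_j,2h-d_j),\\[2pt]
E_n:\ d_n\mapsto-|d_n|, &
G_{i,j}:\ (d_i,d_j)\mapsto(\min(d_i,d_j),\max(d_i,d_j)).
\end{array}
\]

\begin{lemma}\label{bal}
If the number of ones is a multiple of $n$, then every finished token has value
$-1$ or $0$.
\end{lemma}
\begin{proof}
First, from the end of round $1$ on, every returner has a non-positive value.
Indeed, in a 2-sorted input $c_u\le c_v$ whenever $u\le v$ have equal parity. So
for $j<n$ we initially have
\[
d_j+d_{j+1}=(c_j-c_{2n-j})+(c_{j+1}-c_{2n+1-j})\le0 .
\]
By Fact~\ref{sched}(i), each returner present after round $1$ has just received
a value $\min(d_j,d_{j+1})$ or $-|d_n|$, which is non-positive. Afterwards a
returner is created by $E_n$, takes the minimum in its meetings with runners, and
is compared by shortcuts only with other returners. This proves the claim.

Next, a runner $m\ge0$ with $i$ folds still ahead of it has its value in
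$[-1,2^i-1]$. This holds when $E_0$ creates it, because $R<2^k$. Taking the
maximum with a returner preserves it. The fold with $h=2^{i-1}-1$ maps
$[-1,2^i-1]$ into $[-1,2^{i-1}-1]$.

Consequently a returner $\beta\ge n$, which arises from runner $\beta-n\ge0$,
starts with value $-1$ or $0$. It meets only runners with non-negative labels,
whose values are at least $-1$. In a shortcut it either takes the maximum with a
non-positive value, or the minimum with a returner of larger label, which is also
finished. So its value stays in $\{-1,0\}$. Finally, a runner $m\ge n$ arises
from returner $m$. The link $E_0$, the folds and the meetings with returners all
keep its value in $\{-1,0\}$.
\end{proof}

\subsection{Analysis of General Inputs}\label{ss3}

Let the input have $sn+\eta$ ones, where $0\le s<2R$ and $0\le\eta\le n$. Put
$r=n-\eta$. Reversing the order of the registers and complementing all bits maps
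$\langle u,v,h\rangle$ to $\langle v^*,u^*,h\rangle$, so it preserves the
network. It also preserves 2-sortedness and replaces $s$ by $2R-1-s$. We may thus
assume that $s=2\sigma-1$ is odd.

Call position $j$, and the token in it, \emph{low} if $c_j<\sigma$ and
\emph{high} otherwise. An operation $G_{i,j}$ acts on these marks as a comparator
that moves a low mark to the left.

\begin{lemma}\label{marks}
\begin{enumerate}[(i)]
\item Every finished token equals $(\sigma-1,\sigma)$ or $(\sigma,\sigma)$. It is
not changed by $E_0$, by $E_n$ or by a fold.
\item At most $\eta$ finished tokens are high at any moment. If all tokens are
finished, exactly $r$ are low. If these occupy positions $1,\ldots,r$, the
registers are sorted.
\item If a finished runner in position $j$ is low, then positions $1,\ldots,j$
are low and remain low forever. In particular, $j\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
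Change the first one of a sorted list to zero, or its last zero to one, as many
times as needed. This places the input coordinatewise between 2-sorted inputs
with $sn$ and $(s+1)n$ ones. Comparators are monotone, so the three computations
stay ordered. By Lemma~\ref{bal} and parity, a finished token equals
$(\sigma-1,\sigma)$ in the lower computation and $(\sigma,\sigma)$ in the upper
one. With Fact~\ref{bundle} this gives (i).

The lower computation also shows that $c_j+c_{j^*}\ge s$ for all $j$ at all
times. Counting the ones gives the first two claims of (ii). In the situation of
the third, the columns are sorted, the first $r$ have $\sigma-1$ ones, and the
others have $\sigma$. Such a matrix is sorted row by row.

For (iii), positions $1,\ldots,j$ hold only finished tokens once a finished
runner has reached $j$. By (i), a prefix of such positions that is low stays low.
A runner that arrives low in position $j>1$ was low in position $j-1$, because it
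takes the maximum in the meeting. Induction on $j$ proves the first claim. The
second follows from (ii), since eventually all tokens are finished.
\end{proof}

We now show that the shortcuts sort the marks of the returners approximately.
From pass $n$ on all returners are finished. For every integer $\beta$ let
$x_\beta=0$ if returner $\beta$ is low, and $x_\beta=1$ if it is high. Labels of
returners that no longer exist carry $0$, and labels of returners not yet created
carry $1$. The sequence $x$ changes in only two ways:
\begin{itemize}
\item in a \emph{drop}, caused by a link, a single $1$ becomes $0$;
\item in a \emph{jump}, caused by a shortcut, a pair
$(x_\beta,x_{\beta+\delta})=(1,0)$ with $\delta\in\Delta$ becomes $(0,1)$.
\end{itemize}
Let $x^\tau$ be the sequence at the end of pass $\tau$. An \emph{epoch} is a run
of $g$ consecutive passes. Put $J=\lfloor D/g\rfloor=\Theta(Y^{0.8})$ and $Q=gJ$,
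so that $Q$ passes form $J$ epochs. For large $Y$,
\begin{equation}\label{par}
Q\le Y,\qquad (2g+1)Z<J,\qquad 10(\ell+1)Y^2g/J<Z^2,\qquad W\ge2Q+Z+3 .
\end{equation}

\begin{lemma}\label{stream}
Let $\tau\ge n$.
\begin{enumerate}[(i)]
\item Suppose that $x_\beta=1$ at some moment after pass $\tau+2Q$. Then for some
$\tau'\in[\tau,\tau+Q]$ the sequence $x^{\tau'}$ has fewer than $Z$ zeros at
labels above $\beta+W$.
\item Suppose that $x^\tau$ has fewer than $Z$ zeros at labels above $\theta$,
and that no drop occurs at such labels during the next $Q$ passes. Then
$x^{\tau+Q}$ has no zero at a label above $\theta+W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $(\gamma,\gamma+\lambda)$ a \emph{far pair} if $x_\gamma=1$,
$x_{\gamma+\lambda}=0$ and $\lambda\ge\ell D$. Both returners of a far pair
exist, so $\lambda<Y\le2^\ell$. Write
$\lambda-\ell D=\sum_{a<\ell}\varepsilon_a2^a$ in binary. The steps
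$D+\varepsilon_a2^a\in\Delta$, $a=0,\ldots,\ell-1$, lead from $\gamma$ to
$\gamma+\lambda$ along a \emph{chain} of $\ell+1$ labels. We claim:
\begin{quote}
$(*)$ If a pair is far at the start of an epoch, then the bit of some label on
its chain changes during that epoch.
\end{quote}
Suppose not. Then $x_\gamma$ stays $1$, so returner $\gamma$ exists throughout
the epoch, and hence so does every returner on the chain. Two consecutive labels
$\gamma'$ and $\gamma'+\delta$ of the chain carry $1$ and $0$. By
Fact~\ref{sched}(i), in one of the $g$ passes returner $\gamma'$ is in a block
$y\equiv\rho_\delta\pmod g$, and returner $\gamma'+\delta$ is in block
$y+\delta$. The shortcut between these blocks causes a jump. This contradiction
proves $(*)$.

Regard the ones and zeros as pebbles that are exchanged by jumps. During $Q$
consecutive passes all changes occur in an interval of at most $2Y$ labels. Ones
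move only up and zeros only down, by at least $D$ each time. So in these passes
each pebble jumps at most $2Y/D\le2g$ times.

(i) In the $Q$ passes after pass $\tau$, each of at most $2Y$ ones makes at most
$2g$ jumps and one drop. Bits therefore change at most $2Y(4g+1)\le10Yg$ times,
and in one of the $J$ epochs at most $10Yg/J$ labels are affected. Let this epoch
start at the end of pass $\tau'$. For a fixed $\lambda$, a label lies on at most
$\ell+1$ chains. By $(*)$ and \eqref{par}, $x^{\tau'}$ has fewer than $Z^2$ far
pairs. Let $\theta$ be the label of the $Z$-th one of $x^{\tau'}$, counted from
the left. Then $x^{\tau'}$ has fewer than $Z$ zeros at labels
$\ge\theta+\ell D$.

It remains to show that $\beta>\theta-\ell D-Z$, for then $\beta+W>\theta+\ell D$.
From now on every one at a label $\le\theta$ is among the $Z$ pebbles just
counted. Suppose that an epoch starts with a one at a label
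$\le\theta-\ell D-Z$. Then one of the labels $\theta-Z+1,\ldots,\theta$ carries a
zero, which gives a far pair whose chain does not exceed $\theta$. By $(*)$, one
of the $Z$ pebbles jumps or drops in this epoch. Since $(2g+1)Z<J$, this cannot
happen in all $J$ epochs that follow pass $\tau'$. So by the end of pass
$\tau'+Q\le\tau+2Q$ no label $\le\theta-\ell D-Z$ carries a one. No such label
can receive a one later.

(ii) During these $Q$ passes no new zero appears above $\theta$. Suppose that an
epoch starts with a zero above $\theta+W$. Then one of the labels
$\theta+1,\ldots,\theta+Z$ carries a one, which gives a far pair whose chain lies
above $\theta$. By $(*)$, one of the fewer than $Z$ zeros above $\theta$ jumps in
this epoch. Since $2gZ<J$, some epoch starts with no zero above $\theta+W$. This
remains true to the end of pass $\tau+Q$.
\end{proof}

The next lemma follows a single runner. Its label is chosen so that the first
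$r$ positions, where the low marks belong, are passed by round $(2p-1)n+O(W)$.

\begin{lemma}\label{time}
The network $M^p_{Y,R}$ merges in time $(2p-1)n+O(W)$.
\end{lemma}
\begin{proof}
If $\eta=0$, then Fact~\ref{sched}(iii) and Lemma~\ref{marks}(ii) show that the
registers are sorted after round $a_n+p(n-1)\le(2p-1)n$. Assume $\eta\ge1$, so
that $r<n$, and put
\[
m=n+\Bigl\lceil\frac{p-1}{p}\,\eta\Bigr\rceil+3W .
\]
By Lemma~\ref{marks}(iii), runner $m$ is high in position $r+1$. Let $j\le r$ be
least such that it is high just after the meeting $(j,m)$, and let $t=a_j+pm$ be
the round of this meeting. Since $r+\eta=n$,
\begin{equation}\label{tb}
a_j+(p-1)\eta+pn+3pW\ \le\ t\ \le\ (2p-1)n+O(W).
\end{equation}
By the choice of $j$, returner $\beta=j+m$ is high after round $t-1$, when it is
in position $j+1$. Let round $t-1$ belong to pass $\tau$, and let position $j+1$
belong to block $y$. Then $\beta=\tau+y$. Also $\tau\ge m-1$, so
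$\tau-2Q-1\ge n$. Lemma~\ref{stream}(i) gives $\tau'$ with
$\tau-2Q-1\le\tau'\le\tau-Q-1$ such that
\begin{equation}\label{few}
x^{\tau'}\text{ has fewer than $Z$ zeros at labels above }\beta+W .
\end{equation}
The last round $t'$ of pass $\tau'$ satisfies $t-p(2Q+2)\le t'<t$.

\smallskip\noindent\textbf{Step 1: all tokens are finished after round $t'$.}
We count the low finished tokens in positions greater than $j$ at that moment.
None is a runner, for otherwise position $j+1$ would be low forever by
Lemma~\ref{marks}(iii). The returners in these positions have labels at least
$\tau'+y\ge\beta-2Q-1$. By \eqref{few} and \eqref{par}, at most
$W+2Q+2+Z\le2W$ of them are low.

Let $i=\min(n,\ j+\eta+2W+1)$. By \eqref{tb} and \eqref{par},
\[
a_i+p(n-1)\le a_j+(p-1)(\eta+2W+1)+pn\le t-p(W-1)\le t' .
\]
So positions $1,\ldots,i$ hold finished tokens after round $t'$. If
$i=j+\eta+2W+1$, then more than $\eta$ of them are high, which contradicts
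Lemma~\ref{marks}(ii). Hence $i=n$.

\smallskip\noindent\textbf{Step 2: before round $t$ all positions beyond $r+4pW$
become high.}
Let position $r+1$ belong to block $y'\ge y$, and put
$\theta=\tau+y'+W\ge\beta+W$. Consider a drop in one of the passes
$\tau'+1,\ldots,\tau'+Q$, all of which precede pass $\tau$. If $E_0$ causes it,
its label is less than $\tau$. Otherwise it is caused by a low runner, which is
finished by Step~1. By Lemma~\ref{marks}(iii) that runner was in a position
$\le r$. The returner takes over this position, so its label is at most
$\tau+y'$. Thus no drop occurs above $\theta$.

By \eqref{few} and Lemma~\ref{stream}(ii), at the end of pass $\tau'+Q$ all low
returners have labels at most $\theta+W$. They lie in blocks numbered at most
\[
\theta+W-\tau'-Q\le y'+2W+Q+1\le y'+3W .
\]
A block has at most $p$ positions, so they lie in positions $\le r+4pW$. Low
runners lie in positions $\le r$.

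\smallskip\noindent\textbf{Step 3: the remaining low marks reach their places.}
Now that all tokens are finished, a suffix of high positions stays high. Suppose
that all positions beyond $v$ are high, where $r<v\le n$. Within $p$ rounds a
runner enters position $v$, and it is high by Lemma~\ref{marks}(iii). So the high
suffix grows by one position in every $p$ rounds. After round $t+4p^2W$ all
positions beyond $r$ are high. By Lemma~\ref{marks}(ii) the registers are then
sorted, and \eqref{tb} gives the bound.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Given a large $N$, let
\[
Y=\Bigl\lceil\frac{\log N}{p(p-2)}+(\log N)^{0.91}\Bigr\rceil,\qquad
R=\Bigl\lceil\frac{N}{2n}\Bigr\rceil .
\]
Then $W=o((\log N)^{0.91})$. So \eqref{size} gives $k\ge\log N$, and $R<2^k$.
Delete from $M^p_{Y,R}$ the registers beyond $N$, together with their
comparators. This has the same effect as filling those registers with $+\infty$,
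which keeps the input 2-sorted. By Lemma~\ref{time} and \eqref{size}, the
resulting network merges in time
\[
(2p-1)pY+O(W)=\frac{2p-1}{p-2}\log N+O\bigl((\log N)^{0.91}\bigr). \qquad\qed
\]

\section{Networks with non-standard comparators}\label{sec4}

Stone \cite{s} observed that Batcher's bitonic merger can be run by repeating one
comparator stage and a rotation of the address bits. Our model has no wiring
permutations, but they can be simulated. Once the smaller half of the items is
separated from the larger half, a comparator between the halves can be oriented
so that it always exchanges.

\begin{theorem}\label{nonstd}
Let $p\ge5$, $\nu\ge1$ and $N=2^{2+\nu(p-4)}$. There is a $p$-periodic network on
$N$ registers, with non-standard comparators, that merges two sorted sequences,
given in the odd and even registers, in time
\[
p\nu+3=\frac{p}{p-4}(\log N-2)+3 .
\]
The output is read after the third stage of the last pass.
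\end{theorem}
\begin{proof}
Put $q=p-4$, $m=1+\nu q$ and $n=2^m=N/2$. In this proof the registers are
numbered from $0$, and the items may be assumed distinct. For $0\le x<n$ let
$L_x$ be register $x$ and let $H_x$ be register $N-1-x$. We identify $x$ with its
bits $(x_1,\ldots,x_m)$, the most significant first.

For an involution $\psi$ of $\{0,1\}^m$ define the stages
\[
U(\psi)=\{[H_{\psi(x)}:L_x]:0\le x<n\},\qquad
V(\psi)=\{[L_{\psi(x)}:H_x]:0\le x<n\}.
\]
If the $n$ smallest items are in $L$, every comparator of $U(\psi)$ exchanges. If
they are in $H$, every comparator of $V(\psi)$ exchanges. In either case the item
in $L_x$ goes to $H_{\psi(x)}$, and the item in $H_x$ goes to $L_{\psi(x)}$. So
if the smaller half is in $L$, then $U(\psi)$ followed by $V(\psi')$ applies the
permutation $\psi'\psi$ to the indices within each half.

The stage $B_i$ consists of the comparators $[L_x:L_{x'}]$ and $[H_{x'}:H_x]$,
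where $x_i=0$ and $x'$ is $x$ with bit $i$ set to $1$. Let
\[
\rho(x)=(x_2,\ldots,x_m,x_1),\qquad
\phi(x)=(x_1\oplus x_m,\ldots,x_{m-1}\oplus x_m,x_m).
\]
The map $\phi$ is an involution. Every permutation is a product of two
involutions, because a cycle is a product of two reflections. Choose involutions
$\psi,\psi'$ with $\psi'\psi=\phi\rho^q$. The period consists of the $q+4=p$ stages
\[
U(\mathrm{id}),\quad V(\phi),\quad B_m,\ B_1,\ \ldots,\ B_{q-1},\quad
U(\psi),\quad V(\psi').
\]

Let the input have $a_i$ in register $2i$ and $b_i$ in register $2i+1$. Put
$z_u=\min(a_u,b_{n-1-u})$ and $w_u=\max(a_u,b_{n-1-u})$ for $0\le u<n$. We use
two results of Batcher \cite{b}. First, the $z_u$ are the $n$ smallest items, and
both $z$ and $w$ are bitonic. Second, a bitonic sequence indexed by
$u\in\{0,1\}^m$ is sorted, in either direction, by $m$ steps, of which the $i$-th
compares the entries whose indices differ only in bit $i$.

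The first stage compares registers $x$ and $N-1-x$. For $0\le i<n/2$ it leaves
$z_i$ in $H_{2i}$ and $z_{n-1-i}$ in $H_{2i+1}$, with the corresponding entries
of $w$ in $L$. The map $\phi$ fixes $2i$ and sends $2i+1$ to $2(n/2-1-i)+1$.
After the second stage, therefore, $z_u$ is in $L_{\rho(u)}$ and $w_u$ is in
$H_{\rho(u)}$.

From now on the smaller half is in $L$ at the start of every stage $U$. The four
stages between consecutive groups of stages $B_i$ thus apply
$\phi\psi'\psi=\rho^q$ to both halves. So during the stages $B_i$ of pass
$t=0,1,\ldots$, the current entry with index $u$ has address $\rho^{1+tq}(u)$.
For $t<\nu$ these stages perform Batcher's steps $tq+1,\ldots,tq+q$. For $t=\nu$
the address is $\rho^m(u)=u$, and $B_m$ performs the last step $m$. At this point
$L_0,\ldots,L_{n-1}$ is increasing and $H_0,\ldots,H_{n-1}$ is decreasing. Hence
the registers are sorted.
\end{proof}

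The constant $\frac{p}{p-4}$ is smaller than that of Theorem~\ref{main} for all
$p\ge7$. These networks do not keep their output sorted, so the rounds have to be
counted.

\section{A lower bound for standard comparators}\label{sec5}

\begin{theorem}\label{lower}
Fix $p\ge3$ and a constant $c$. Suppose that for infinitely many $N$ some
$p$-periodic network of standard comparators on $N$ registers merges two sorted
sequences, given in the odd and even registers, in time at most $c\log N$. Then
\[
c>1.38\qquad\text{and}\qquad c\ge\frac{1}{1-e^{-2(p-2)/p}} .
\]
\end{theorem}

The proof counts the comparators of each length $j-i$ that are needed to move the
items in time. It starts from the observation that the possible contents of a
register form an interval. As we recall it, this idea appears in the work of Levi
and Litman on merging networks \cite{ll}. The last step is an information count
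in the spirit of Miltersen, Paterson and Tarui \cite{mpt}.

\begin{lemma}\label{near}
Let a standard network merge in time $T$, and let its input be a 2-sorted
permutation of $1,\ldots,N$. If register $u$ holds $v$ after round $t\le T$, then
$|v-u|<2^{T-t}$.
\end{lemma}
\begin{proof}
Any two 2-sorted permutations are connected by a sequence of exchanges of
consecutive values that lie in different lists. One such exchange alters each
register by at most $1$, and comparators preserve this bound. So the values that
can occur in register $u$ after round $t$ form an interval of integers. It
contains $u$, because the identity is 2-sorted and is never changed. Each value
$v$ of the interval must reach register $v$ in $T-t$ rounds, and at most
$2^{T-t}$ registers can be reached from $u$ in that time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $k=\log N$. Increasing $c$ preserves the hypothesis, so we may assume $c>1$
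and take $T=\lfloor ck\rfloor$. Put $\Lambda=\ln\frac{c}{c-1}$. The $p$ stages
contain at most $pN/2$ comparators. They include every $[i:i+1]$, because no other
standard comparator changes the 2-sorted input $0^{i-1}101^{N-i-1}$. Let
$\mathcal L$ be the multiset of their comparators of length greater than $1$, and
let $h_e$ be the length of comparator $e$. Then $|\mathcal L|\le(p-2)N/2+1$.

\smallskip\noindent\textbf{Moving ones across a cut.}
Take integers $x\in[k^2,N/k]$ and $\theta\in[2x,N-2x]$, and consider the input
$0^{\theta-2x}(01)^{2x}1^{N-\theta-2x}$. It is 2-sorted, has $\theta$ zeros, and
has $x$ ones in its first $\theta$ registers. It arises from a 2-sorted
permutation by replacing the values up to $\theta$ by $0$ and the others by $1$.
By Lemma~\ref{near}, fewer than $x/k$ ones remain in the first $\theta$ registers
after round $T-\lfloor\log(x/k)\rfloor$.

A one can leave these registers only through a comparator $[i:j]$ with
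$\theta-2x<i\le\theta<j\le\theta+2x$. A comparator of length $h$ satisfies this
condition for at most $\max(0,\min(h,4x-h))$ values of $\theta$. Up to the round
above it is executed at most $(1+o(1))(ck-\log x)/p$ times. Put
$f_h(x)=\max(0,\min(h,4x-h))/x^2$ and sum over $\theta$. Uniformly in $x$, we get
\begin{equation}\label{flux}
\sum_{e\in\mathcal L}f_{h_e}(x)\ \ge\ (1-o(1))\,\frac{pN}{x\,(ck-\log x)} .
\end{equation}
We have omitted the comparators of length $1$. They contribute $O(N/x^2)$, which
is an $O(1/k)$ fraction of the right side.

The function $f_h$ is unimodal, is at most $2/x$, and has integral $4\ln2$ over
$(0,\infty)$. So for sums over the integers $x\in[k^2,N/k]$,
\[
\sum_x f_h(x)\le4\ln2+O(k^{-2}),\qquad
\sum_x f_h(x)\log x\le4\ln2\cdot\log h+O(\log k).
\]
For the second estimate, use $\log x\le\log h+\log k$ when $x\le kh$; the terms
with $x>kh$ contribute $O(1)$. Now sum \eqref{flux} over $x$, once as it stands
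and once multiplied by $\log x$. Since $\int_0^1\frac{du}{c-u}=\Lambda$ and
$\int_0^1\frac{u\,du}{c-u}=c\Lambda-1$, we obtain
\begin{equation}\label{two}
|\mathcal L|\ge(\Lambda-o(1))\frac{pN}{4},\qquad
\sum_{e\in\mathcal L}\log h_e\ge(c\Lambda-1-o(1))\frac{pNk}{4}.
\end{equation}
The first inequality gives $\Lambda\le2(p-2)/p$, which is the second claim of the
theorem.

\smallskip\noindent\textbf{Counting information.}
Call an execution of a comparator \emph{live} if it exchanges for some 2-sorted
input with distinct items. Let $A$ be the number of live executions. By
Lemma~\ref{near}, a comparator of length $h$ is live in round $t+1$ only if
$h<2^{T-t+1}$. So it has at most $(ck-\log h)/p+O(1)$ live executions, and
\eqref{two} gives
\[
A\le\frac{Nk}{2}\Bigl(c-\frac{c\Lambda-1}{2}+o(1)\Bigr).
\]
Give the $i$-th items of the two lists the keys $i$ and $i+d+\frac12$, where $d$
is uniform in $\{1,\ldots,\lfloor N/k\rfloor\}$. For all but $O(N/k)$ items,
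different values of $d$ lead to different final registers. Record which output an
item takes at each live execution on its path. For a fixed item these records
determine the path and form a prefix code. So for all but $O(N/k)$ items the
expected length of the record is at least $\log\lfloor N/k\rfloor$. The lengths
of all records add up to $2A$, and hence $2A\ge(1-o(1))Nk$.

The two bounds on $A$ give $\ln\frac{c}{c-1}\le2-\frac1c$. The left side decreases
in $c$ and the right side increases. At $c=1.38$ the left side exceeds $1.289$
and the right side is below $1.276$. Therefore $c>1.38$.
\end{proof}

\section{Conclusions}

The merging times of \cite{p3,p} are not asymptotically optimal for any period
$p\ge3$. With standard comparators, the best leading constant lies between
$\max\{1.38,\ 1/(1-e^{-2(p-2)/p})\}$ and $\frac{2p-1}{p-2}$. With non-standard
comparators, an incomplete last pass and the sizes $N$ of Theorem~\ref{nonstd},
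it lies between $1$ and $\frac{p}{p-4}$ for $p\ge5$. In the latter model its
limit for large periods is therefore exactly $1$.

We have not determined the best constant for any single period. It also remains
open whether standard networks of some constant period can merge in $c\log N$
rounds with $c<2$, and whether the lower-order term of Theorem~\ref{main} can be
made small enough to give a gain at practical sizes.

\end{document}
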